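# A sieve estimator for the mean of a Gaussian process that keeps pace with any given estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent copies of a Gaussian process of known covariance. Its mean lies in the reproducing kernel Hilbert space $\mathscr H$, which we assume separable and infinite-dimensional. Beder (1987) proved that maximum likelihood over a sieve of subspaces is strongly consistent in the norm of $\mathscr H$. Given a countable list of competing estimators and $0<\theta<1$, we construct a sieve whose unpenalized maximum likelihood estimator is strongly consistent and has the following property at every mean. If a competitor satisfies a nonincreasing error bound $r_n$, in root mean square or merely with probability bounded away from zero, then almost surely the error of the sieve estimator is eventually at most
$$r_{[\theta n]}+\frac{1+o(1)}{1-\sqrt\theta}\sqrt{\frac{2\log\log n}{n}}.$$
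In the worst case over competitors, no estimator achieves a smaller constant than $1/(1-\sqrt\theta)$. Letting $\theta$ tend slowly to 1 transfers bounds $cn^{-\alpha}$, $0<\alpha<1/2$, with the same constant $c$. The sieve depends on the list and is not given in closed form.

## 1. Introduction.

The likelihood for the mean of an infinite-dimensional Gaussian process is almost surely unbounded. The remedy of Grenander (1981) is to maximize it over a *sieve*, an increasing family of smaller sets with dense union. Geman and Hwang (1982) established strong consistency for a sieve of ellipsoids. Beder (1987) treated an arbitrary covariance, using the spans of the first $d$ elements of an orthonormal basis of $\mathscr H$. His main theorem says that the resulting estimator $\hat m_{dn}$, based on $n$ observations, satisfies
$$\|\hat m_{dn}-m\|\to0\quad\text{a.s.}\qquad\text{if } d\to\infty\text{ and } d/n\to0. \tag{1.1}$$

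Statement (1.1) gives no rate, and it does not say what is lost by insisting on a sieve. We show that almost nothing is lost when $\mathscr H$ is separable and infinite-dimensional. Put
$$\lambda_n=\sqrt{2\log\log n/n}.$$
Call a nonincreasing sequence $r_n\ge0$ a *weak bound* for the estimators $\{W_n\}$ at $m$ if
$$\liminf_n P_m(\|W_n-m\|\le r_n)>0\qquad\text{or}\qquad E_m\|W_n-m\|^2\le r_n^2\ \text{ for all large } n.$$
Given countably many sequences of estimators and $0<\theta<1$, Theorem 5.1 provides one nonrandom sieve whose estimator $\hat m_n$ is strongly consistent at every $m$ and satisfies
$$\limsup_n\frac{\|\hat m_n-m\|-r_{[\theta n]}}{\lambda_n}\le\frac1{1-\sqrt\theta}\quad\text{a.s. }P_m \tag{1.2}$$
whenever $r_n$ is a weak bound at $m$ for one of those sequences. The bound $r_n$ may depend on $m$ and need not be known. Theorem 5.2 shows that the constant in (1.2) cannot in general be lowered, even by estimators that do not come from a sieve.

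There is also a result for fixed $n$. On any bounded set of means, the mean square error of any estimator is matched, to within any $\delta>0$, by the maximum likelihood estimator (MLE) over a finite set (Theorem 4.1).

The construction uses the unboundedness of the likelihood. If a point is replaced by the vertices of a tiny cube of very high dimension, its log likelihood rises by an almost nonrandom amount, which we can prescribe. A set can therefore do the work of a penalty.

**An example.** Take the Wiener covariance $\min(s,t)$ on $[0,1]$ and the mean $m(t)=t$. For every nonrandom choice of $d=d_n$, almost surely
$$\liminf_n\sqrt n\,\|\hat m_{dn}-m\|^2\ge 2\sqrt2/\pi=0.900\ldots.$$
We shall obtain a sieve estimator, strongly consistent on all of $\mathscr H$, for which almost surely
$$\limsup_n\sqrt n\,\|\hat m_n-m\|^2\le 1/\sqrt2=0.707\ldots$$
at this mean and at every mean $\min(t,c)$, $0\le c\le1$.

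Shen and Wong (1994) and Birgé and Massart (1998) bound the error of a given sieve, up to constant factors, by its entropy and approximation error. Adaptation to the unknown mean is usually obtained by changing the method, through penalties [Barron, Birgé and Massart (1999)], tests [Birgé (2006)] or aggregation [Bellec and Yang (2020)]. For a convex set, Chatterjee (2014) shows that the restricted MLE is admissible up to a constant factor but can miss the minimax rate; see also Prasadan and Neykov (2024). The closest precedent for Theorem 4.1 is the observation of Gribonval (2011) that a posterior mean in Gaussian noise is a *penalized* least squares estimator.

The closest precedents for (1.2) concern bounds uniform in $n$, in general models and without reference to sieves. Kirichenko and Grünwald (2020) make a risk bound uniform at the cost of a logarithmic factor. Duchi and Haque (2024) pay an iterated logarithm, up to constant factors, starting from an estimator that already has high-probability bounds. Both papers prove lower bounds of iterated logarithm order. In (1.2) no tail bound is assumed, the coefficient of $r$ is 1, and the remainder is additive with the best constant. Borrowed tools are credited where they appear.

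**Notation and definitions.** The norm and inner product are those of $\mathscr H$. We write $[x]$ for the integer part and $\bar\Phi$ for the standard normal upper tail. An *estimator* is a measurable $\mathscr H$-valued function of the sample and, possibly, of an independent auxiliary variable. Our sieves are increasing sequences of finite sets $\mathscr S_n$ with dense union. The *sieve estimator* $\hat m_n$ maximizes the likelihood of the first $n$ observations over $\mathscr S_n$.

## 2. The model and two of its consequences.

Let $\{X_t,\,t\in T\}$ be Gaussian with known covariance $R$ and mean $m\in\mathscr H=\mathscr H(R,T)$. Until Section 6, $\mathscr H$ is separable and infinite-dimensional. We recall the following facts from Section 2 of Beder (1987).

Fix an orthonormal basis $\{g_k\}$ of $\mathscr H$, and write $m=\sum a_kg_k$. Observing the process is equivalent to observing its coordinates $U_k$, which are independent $N(a_k,1)$ variables. Let $P_m$ govern an infinite sequence of independent copies of the process, and let $\bar U_n=(\bar U_{nk})_{k\ge1}$ be the averages of the coordinates over the first $n$ copies. For those $n$ copies,
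$$\frac{dP_m}{dP_0}=e^{n\ell_n(m)},\qquad \ell_n(m)=\sum_k a_k\bar U_{nk}-\tfrac12\|m\|^2. \tag{2.1}$$
Beder's estimator is $\hat m_{dn}=\sum_{k\le d}\bar U_{nk}g_k$, with mean square error $d/n+\sum_{k>d}a_k^2$.

We identify $\mathbb R^D$ with the span of $g_1,\dots,g_D$, and let $\Pi_D$ retain the first $D$ coordinates. For a nonempty finite set $S\subset\mathscr H$, the maximizer $\hat m_n(S)$ of $\ell_n$ over $S$ is almost surely unique, because $\ell_n(s)-\ell_n(s')$ is a nondegenerate normal variable when $s\ne s'$.

**Consequence 1: approximation under $P_0$ suffices.**

**Lemma 2.1.** *If $Z\ge0$ depends only on the first $n$ observations and the auxiliary variable, then*
$$E_mZ\le e^{n\|m\|^2/2}(E_0Z^2)^{1/2}.$$

*Proof.* The density (2.1) has second moment $e^{n\|m\|^2}$ under $P_0$. Apply the Cauchy–Schwarz inequality. □

**Consequence 2: the standardized noise varies slowly.** Under $P_m$, the vectors $\xi_N=\sqrt N\,\Pi_D(\bar U_N-m)$ have the form $N^{-1/2}(Z_1+\dots+Z_N)$, where the $Z_i$ are independent standard normal vectors in $\mathbb R^D$.

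**Lemma 2.2.** *There is an absolute constant $C$ such that, for every $D$, every $L$-Lipschitz $f:\mathbb R^D\to\mathbb R$, all positive integers $N'\le N''$ and all $t\ge1$,*
$$P\Big(\max_{N'\le N\le N''}f(\xi_N)>Ef(\xi_1)+Lt\big(1+C\sqrt{\log(N''/N')}\big)\Big)\le3e^{-t^2/2}.$$

*Proof.* By uniform approximation we may take $f$ smooth. Gaussian concentration gives
$$P(f(\xi_{N'})>Ef(\xi_1)+Lt)\le e^{-t^2/2}.$$

For the increments we use the rotation argument of Maurey and Pisier [Pisier (1986)]. Let $\zeta(u)=Z_1\cos u+Z_2\sin u$. For $K<N$, the pair $(\xi_K,\xi_N)$ has the law of $(\zeta(0),\zeta(\alpha))$, where $\alpha\in(0,\pi/2)$ and $\cos\alpha=\sqrt{K/N}$. Since $\cos\alpha\le e^{-\alpha^2/2}$, we have $\alpha^2\le\log(N/K)$. The derivative $\zeta'(u)$ is standard normal and independent of $\zeta(u)$. Hence, for real $v$, Jensen's inequality gives
$$Ee^{v(f(\xi_N)-f(\xi_K))}\le\frac1\alpha\int_0^\alpha Ee^{v\alpha\langle\nabla f(\zeta(u)),\zeta'(u)\rangle}du\le e^{v^2L^2\log(N/K)/2}.$$

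Thus the increments are sub-Gaussian for the metric $L|\log(N/K)|^{1/2}$. The index set has diameter $\Delta=L\sqrt{\log(N''/N')}$, and its covering number at radius $u\le\Delta$ is at most $1+\Delta^2/u^2$. By Dudley's tail bound [Vershynin (2018), Theorem 8.1.6], with probability at least $1-2e^{-t^2}$ the oscillation of $f(\xi_N)$ is at most an absolute constant times
$$\int_0^\Delta\sqrt{\log(1+\Delta^2/u^2)}\,du+t\Delta.$$
The integral is an absolute constant times $\Delta$, which proves the lemma. □

## 3. MLE's over finite sets.

High-dimensional parts of a parameter set are known to attract the MLE. Birgé and Massart (1993) and Birgé (2006) use this to exhibit MLE's that behave badly. We use it to make the MLE imitate the gradient of a convex function. The same device makes the MLE ignore any given finite set, which will allow our sets to be nested.

**Theorem 3.1.** *Let $\phi:\mathbb R^D\to\mathbb R$ be convex and differentiable, and let $S_0\subset\mathscr H$ be finite, possibly empty. For all $n\ge1$ and $M,\delta>0$ there is a finite set $S\supset S_0$ such that*
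$$P_m\big(\|\hat m_n(S)-\nabla\phi(\Pi_D\bar U_n)\|>\delta\big)\le\delta\qquad\text{whenever }\|m\|\le M.$$
*Every point of $S\setminus S_0$ lies within $\delta$ of the range of $\nabla\phi$.*

*Proof.* Since $\delta$ is arbitrary, Lemma 2.1 reduces the claim to $m=0$. Take a dense sequence $x_i$ in $\mathbb R^D$ and put $s_i=\nabla\phi(x_i)$. Write the tangent to $\phi$ at $x_i$ as
$$\phi_i(x)=\langle s_i,x\rangle-c_i.$$
Then $\phi=\sup_i\phi_i$. If $\phi_i(x)\ge\phi(x)-3\eta$, then for every unit vector $u$,
$$\langle s_i,u\rangle\le\frac{\phi(x+\sqrt\eta\,u)-\phi(x)+3\eta}{\sqrt\eta}.$$
As $\eta\to0$, the right side tends to $\langle\nabla\phi(x),u\rangle$ uniformly in $u$. So for fixed $x$, all such $s_i$ are close to $\nabla\phi(x)$ when $\eta$ is small.

Now let $x=\Pi_D\bar U_n$. Choose $\eta>0$ small, then $I$ large, then $\Gamma$ large, all nonrandom, so that the following hold together with probability at least $1-\delta/2$:

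(a) every $i$ with $\phi_i(x)\ge\phi(x)-3\eta$ has $\|s_i-\nabla\phi(x)\|\le\delta/2$;

(b) $\max_{i\le I}\phi_i(x)\ge\phi(x)-\eta$;

(c) $\ell_n(s)<\Gamma+\phi(x)-2\eta$ for all $s\in S_0$.

Increase $\Gamma$ if necessary so that $h_i=\Gamma+\|s_i\|^2/2-c_i>0$ for $i\le I$. Put $\mu=E_0|\bar U_{n1}|$ and define the cubes
$$C_i=\Big\{s_i+\frac{h_i}{\mu K}\sum_{k=D+1}^{D+K}\varepsilon_kg_k:\ \varepsilon_k=\pm1\Big\},\qquad i\le I.$$
Each point of $C_i$ is at distance $h_i/(\mu\sqrt K)$ from $s_i$. Optimizing the signs gives
$$\max_{C_i}\ell_n=\langle s_i,x\rangle-\frac{\|s_i\|^2}2+\frac{h_i}{\mu K}\sum_{k=D+1}^{D+K}|\bar U_{nk}|-\frac{h_i^2}{2\mu^2K}.$$
By the law of large numbers, this tends to $\Gamma+\phi_i(x)$ almost surely as $K\to\infty$. Fix $K$ so large that $h_i/(\mu\sqrt K)\le\delta/2$ for all $i\le I$ and that, with probability at least $1-\delta/2$,

(d) $|\max_{C_i}\ell_n-\Gamma-\phi_i(x)|\le\eta$ for all $i\le I$.

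Let $S=S_0\cup C_1\cup\dots\cup C_I$, and suppose that (a)–(d) hold. By (b) and (d), $\max_S\ell_n\ge\Gamma+\phi(x)-2\eta$. By (c) the maximizer lies in some $C_i$, and by (d) this $i$ satisfies $\phi_i(x)\ge\phi(x)-3\eta$. By (a), the maximizer is within $\delta$ of $\nabla\phi(x)$. □

## 4. The sieve estimator.

To apply Theorem 3.1, we must replace an arbitrary estimator by the gradient of a convex function. Both kinds of weak bound are handled by the quantity
$$\rho_\beta(W,m)=-\beta\log E_m\exp(-\|W-m\|^2/\beta),\qquad0<\beta<\infty.$$
We also put $\rho_\infty(W,m)=E_m\|W-m\|^2$. Below, $B$ is the closed ball of radius $M$ about 0 in $\mathbb R^D$. For real $\nu>0$ and a parameter $b\in B$, we write $Y_\nu$ for a $N(b,\nu^{-1}I_D)$ vector.

**Lemma 4.1.** *Let $W$ be based on $n$ observations, and let $0<\beta\le\infty$ and $M,\delta>0$. There are $D$ and a $B$-valued estimator $W'$, using only the first $D$ coordinates of those observations, such that*
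$$\rho_\beta(W',\Pi_Dm)+\|m-\Pi_Dm\|^2\le\rho_\beta(W,m)+\delta\qquad(\|m\|\le M).$$

*Proof.* Projecting $W$ onto the ball of radius $M$ in $\mathscr H$ does not increase its error, so assume $\|W\|\le M$. Let $W_D$ be the $P_0$-conditional expectation of $\Pi_DW$ given the auxiliary variable and the first $D$ coordinates of the observations.

By martingale convergence, $E_0\|W_D-W\|^2\to0$. Lemma 2.1 then gives $E_m\|W_D-W\|\to0$ uniformly for $\|m\|\le M$. All errors are bounded by $2M$, so $\rho_\beta(W_D,m)\to\rho_\beta(W,m)$ uniformly too.

The law of $W_D$ is the same under $m$ and $\Pi_Dm$. Hence, by Pythagoras' theorem,
$$\rho_\beta(W_D,m)=\rho_\beta(W_D,\Pi_Dm)+\|m-\Pi_Dm\|^2.$$
Take $W'=W_D$ with $D$ large. □

The next lemma turns $\rho_\beta$ into a mean square error. It combines the risk bound for exponential weights [Leung and Barron (1986), Dalalyan and Tsybakov (2008)] with the reverse hypercontractive inequality of Borell (1982). We need the following case of that inequality. If $\xi,\xi'$ are jointly normal standard vectors with cross-covariance $\kappa I_D$, $0\le\kappa<1$, and $h$ is positive and bounded, then
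$$E\log E[h(\xi)\mid\xi']\ge\frac1{1-\kappa^2}\log E\big[h(\xi)^{1-\kappa^2}\big]. \tag{4.1}$$
Liu, van Handel and Verdú (2020) use it in a similar spirit to handle small success probabilities in coding theory.

**Lemma 4.2.** *Let $W'$ be a $B$-valued estimator using only the first $D$ coordinates of $n$ observations. Let $\nu>n$ and $\beta=4/(\sqrt\nu-\sqrt n)^2$. There is a Borel map $e:\mathbb R^D\to B$ such that*
$$E\|e(Y_\nu)-b\|^2\le\rho_\beta(W',b)\qquad(b\in B).$$

*Proof.* Put $n_1=\sqrt{n\nu}$ and $\sigma^2=1/(\nu-n_1)$. Let $Y'\sim N(b,n_1^{-1}I_D)$ and $Y''\sim N(b,\sigma^2I_D)$ be independent. Their precision-weighted average is sufficient and has the law of $Y_\nu$. By the Rao–Blackwell theorem, it is enough to find a $B$-valued estimator based on $(Y',Y'')$.

By sufficiency, there is a Markov kernel $Q$, not depending on $b$, such that a draw from $Q(Y_n,\cdot)$ has the law of $W'$. Realize $Y_n$ as $Y'$ plus independent $N(0,(n^{-1}-n_1^{-1})I_D)$ noise, and put
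$$\pi=E[Q(Y_n,\cdot)\mid Y'].$$
This probability measure on $B$ is computed from $Y'$ without knowledge of $b$. Let $\pi^y$ be the probability measure proportional to $\exp(-\|s-y\|^2/(4\sigma^2))\pi(ds)$, and let $v(y)$ be its mean. Our estimator is $v(Y'')$.

Condition on $Y'$. The Jacobian of $v$ is $(2\sigma^2)^{-1}$ times the covariance matrix of $\pi^y$. Stein's unbiased risk formula therefore gives
$$E\|v(Y'')-b\|^2=E\int\|s-Y''\|^2\pi^{Y''}(ds)-D\sigma^2.$$
The measure $\pi^y$ minimizes $\int\|s-y\|^2\pi'(ds)+4\sigma^2\mathrm{KL}(\pi'\|\pi)$ over probability measures $\pi'$, and the Kullback–Leibler divergence is nonnegative. Comparing with $\pi'=\pi^b$, we bound the last display by
$$\int\|s-b\|^2\pi^b(ds)+4\sigma^2\mathrm{KL}(\pi^b\|\pi)=-4\sigma^2\log E[h(Y_n)\mid Y'],$$
where $h(y)=\int\exp(-\|s-b\|^2/(4\sigma^2))Q(y,ds)$.

Now average over $Y'$ and use (4.1) with $1-\kappa^2=p:=1-n/n_1$. The risk is at most $-(4\sigma^2/p)\log E[h(Y_n)^p]$. We have $4\sigma^2/p=\beta$, and by Jensen's inequality
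$$h(y)^p\ge\int e^{-\|s-b\|^2/\beta}Q(y,ds).$$
The lemma follows. □

The following is a case of the complete class theorem of Wald (1950). We include its short proof.

**Lemma 4.3.** *For every $\nu>0$ and Borel map $e:\mathbb R^D\to B$ there is a smooth convex function $\psi$, with $\nabla\psi$ taking values in $B$, such that*
$$E\|\nabla\psi(Y_\nu)-b\|^2\le E\|e(Y_\nu)-b\|^2\qquad(b\in B).$$

*Proof.* For Borel $F:\mathbb R^D\to B$, let $V_F(b)$ be the risk of $F$ minus that of $e$. It is continuous in $b$. For a prior $\pi$ on $B$, put $J(\pi)=\inf_F\int V_F\,d\pi\le0$. The infimum is attained by the posterior mean $F_\pi$.

The function $J$ is upper semicontinuous on the weakly compact set of priors, so it has a maximizer $\pi$. For $\pi_t=(1-t)\pi+t\delta_b$, $0<t<1$,
$$J(\pi)\ge J(\pi_t)\ge(1-t)J(\pi)+tV_{F_{\pi_t}}(b).$$
Hence $V_{F_{\pi_t}}(b)\le J(\pi)\le0$. As $t\to0$, $F_{\pi_t}\to F_\pi$ pointwise and boundedly, so $V_{F_\pi}(b)\le0$. Finally, $F_\pi$ is the gradient of the convex function
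$$\psi(y)=\nu^{-1}\log\int\exp\big(\nu\langle y,s\rangle-\nu\|s\|^2/2\big)\pi(ds).\qquad\square$$

This already settles the case of a fixed sample size.

**Theorem 4.1.** *Let $\mathscr H$ be separable and infinite-dimensional. For every estimator $W$ based on $n$ observations and all $M,\delta>0$, there is a finite set $S\subset\mathscr H$ such that*
$$E_m\|\hat m_n(S)-m\|^2\le E_m\|W-m\|^2+\delta\qquad\text{whenever }\|m\|\le M.$$

*Proof.* Apply Lemma 4.1 with $\beta=\infty$, then the Rao–Blackwell theorem, then Lemma 4.3 with $\nu=n$. We obtain an estimator $\nabla\psi(\Pi_D\bar U_n)$ whose risk exceeds that of $W$ by at most $\delta/2$ for $\|m\|\le M$.

Apply Theorem 3.1 to $\psi$, with $S_0$ empty and tolerance $\delta'\le1$. Both $\hat m_n(S)$ and $\nabla\psi$ are bounded by $M+1$, so their risks differ by at most $\delta/2$ when $\delta'$ is small enough. □

Almost sure bounds require concentration as well. We obtain it from the classical regularization of Moreau (1965). The use of a Lipschitz property to obtain concentration follows the treatment of convex penalties in Bellec and Tsybakov (2017).

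Given a smooth convex $\psi$ on $\mathbb R^D$ and $\nu>0$, put $\phi_\nu=\psi$. For $N>\nu$ put
$$\phi_N(x)=\min_y\Big\{\tau\psi(y)+\frac{\|x-\tau y\|^2}{2(1-\tau)}\Big\},\qquad\tau=\sqrt{\nu/N}. \tag{4.2}$$
This is a Moreau envelope of $z\mapsto\tau\psi(z/\tau)$. It is therefore convex and differentiable, and the minimizing $y$ satisfies
$$\nabla\phi_N(x)=\frac{x-\tau y}{1-\tau}=\nabla\psi(y). \tag{4.3}$$

**Lemma 4.4.** *For $m\in\mathscr H$ and $\xi\in\mathbb R^D$, let*
$$f_N(\xi)=\|\nabla\phi_N(\Pi_Dm+\xi/\sqrt N)-m\|.$$
*Then $f_N(\xi)$ is nonincreasing in $N\ge\nu$. For $N>\nu$, $f_N$ is Lipschitz with constant $1/(\sqrt N-\sqrt\nu)$.*

*Proof.* Put $b=\Pi_Dm$, $u=\nabla\phi_N(b+\xi/\sqrt N)-b$ and $\gamma=\sqrt{N/\nu}-1$. Then $f_N(\xi)^2=\|u\|^2+\|m-b\|^2$. By (4.3),
$$b+u=\nabla\psi\big(b+\xi/\sqrt\nu-\gamma u\big),$$
and this also holds for $N=\nu$. Let $u',\gamma'$ correspond to $\xi',N'$. The gradient of a convex function is monotone, so
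$$\big\langle u'-u,\ (\xi'-\xi)/\sqrt\nu-\gamma'u'+\gamma u\big\rangle\ge0.$$
If $N'=N>\nu$, this gives $\|u'-u\|\le\|\xi'-\xi\|/(\gamma\sqrt\nu)$, which is the Lipschitz bound. If $\xi'=\xi$ and $N'>N$, the Cauchy–Schwarz inequality gives
$$(\gamma'\|u'\|-\gamma\|u\|)(\|u'\|-\|u\|)\le0.$$
Since $\gamma'>\gamma\ge0$, it follows that $\|u'\|\le\|u\|$. □

**The construction.** Let sequences of estimators $\{W_n^{(i)}\}$, $i\ge1$, be given, with $W_n^{(i)}$ based on the first $n$ observations. Let $\theta_n\in(0,1)$ satisfy
$$\theta_n\ \text{ and }\ (1-\theta_n)\log\log n\ \text{ are nondecreasing for large } n. \tag{4.4}$$
Both a constant $\theta$ and $\theta_n=1-1/\log\log n$ (for large $n$) are allowed.

Add to the list Beder's estimator $W_n^{(0)}=\hat m_{dn}$ with $d=[\sqrt n]$. Let $W_n$ be the randomized estimator that uses $W_n^{(i)}$ with probability $2^{-i-1}$, $i\ge0$.

For large $j$, define
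$$N_j=\lceil\exp(j/\log^2j)\rceil,\qquad n_j=\lceil\theta_{N_{j+1}}N_{j+1}\rceil,\qquad\Delta_j=\sqrt{N_j}-\sqrt{n_j}.$$
Call $\{N:N_j\le N<N_{j+1}\}$ the $j$th block. We have $\log\log N_j\sim\log j$ and $\log(N_{j+1}/N_j)\sim(\log j)^{-2}$. By (4.4), $1-\sqrt{\theta_N}\sim1-\sqrt{\theta_{N_{j+1}}}$ uniformly on the block, and this quantity is at least a positive constant times $1/\log j$. Consequently, uniformly for $N$ in the $j$th block,
$$\Delta_j\sim(1-\sqrt{\theta_N})\sqrt N,\qquad n_j\ge\theta_NN. \tag{4.5}$$

Put $\epsilon_j=(\log j)^{-1/4}$ and define $\nu_j,\beta_j$ by
$$\sqrt{\nu_j}=\sqrt{n_j}+\epsilon_j\Delta_j,\qquad\beta_j=4/(\epsilon_j\Delta_j)^2.$$
Choose $j_0$ so that, for $j\ge j_0$, the blocks are nonempty and $n_j<\nu_j<N_j$.

Apply Lemmas 4.1–4.3 to $W_{n_j}$, with $M=j$, $\nu=\nu_j$ and $\delta=\beta=\beta_j$. They give a dimension $D_j$ and a smooth convex function $\psi_j$ such that, for standard normal $\xi$,
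$$E\|\nabla\psi_j(\Pi_{D_j}m+\xi/\sqrt{\nu_j})-m\|^2\le\rho_{\beta_j}(W_{n_j},m)+\beta_j\qquad(\|m\|\le j). \tag{4.6}$$
For $N$ in the $j$th block, form $\phi_N$ from $\psi_j$ and $\nu_j$ by (4.2), and put
$$G_N=\nabla\phi_N(\Pi_{D_j}\bar U_N).$$

Set $\mathscr S_N=\{0\}$ for $N<N_{j_0}$. Thereafter use Theorem 3.1 recursively to choose a finite set $\mathscr S_N\supset\mathscr S_{N-1}$ whose MLE $\hat m_N$ satisfies
$$P_m(\|\hat m_N-G_N\|>N^{-2})\le N^{-2}\qquad(\|m\|\le N). \tag{4.7}$$
These sets depend neither on the data nor on $m$.

## 5. Consistency and rate.

**Theorem 5.1.** *Let $\mathscr H$ be separable and infinite-dimensional. Let countably many sequences of estimators be given, and let $\theta_n\in(0,1)$ satisfy (4.4). The sets $\mathscr S_n$ of Section 4 form a sieve, and the following hold for every $m\in\mathscr H$.*

(i) *$\|\hat m_n-m\|\to0$ a.s. $P_m$.*

(ii) *If $r_n$ is a weak bound at $m$ for one of the given sequences, then*
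$$\limsup_n\ (1-\sqrt{\theta_n})\,\frac{\|\hat m_n-m\|-r_{[\theta_nn]}}{\lambda_n}\le1\qquad\text{a.s. }P_m.$$

*Proof.* We first prove (ii), allowing any $i\ge0$. Let $r_n$ be a weak bound for $\{W_n^{(i)}\}$ at $m$. There is $p>0$ such that, for all large $n$ and all finite $\beta>0$,
$$E_m\exp(-\|W_n^{(i)}-m\|^2/\beta)\ge p\,e^{-r_n^2/\beta}.$$
This is immediate for a bound in probability. For a bound in mean square it follows from Jensen's inequality, with $p=1$. Hence
$$\rho_\beta(W_n,m)\le r_n^2+\beta\log(2^{i+1}/p). \tag{5.1}$$

Consider the $j$th block, with $j$ large, and let $f_N$ be the functions of Lemma 4.4 for $\psi_j$ and $\nu_j$. Write $f=f_{N_j}$. Since $f\le f_{\nu_j}$, (4.6) and (5.1) give
$$Ef(\xi)\le r_{n_j}+O(\sqrt{\beta_j})=r_{n_j}+o\big(\sqrt{\log j}/\Delta_j\big).$$
The Lipschitz constant of $f$ is at most $1/((1-\epsilon_j)\Delta_j)$. For every $N$ in the block,
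$$\|G_N-m\|=f_N(\xi_N)\le f(\xi_N),\qquad\xi_N=\sqrt N\,\Pi_{D_j}(\bar U_N-m).$$
So the single function $f$ controls the whole block.

Apply Lemma 2.2 with $t^2=2\log j+4\log\log j$. The exceptional probabilities $3/(j\log^2j)$ are summable, and $\log(N_{j+1}/N_j)\to0$. By the Borel–Cantelli lemma, almost surely for all large $j$,
$$\max_{N_j\le N<N_{j+1}}\|G_N-m\|\le r_{n_j}+(1+o(1))\frac{\sqrt{2\log j}}{\Delta_j}.$$
By (4.5) and the monotonicity of $r$, for $N$ in the block the right side is at most
$$r_{[\theta_NN]}+(1+o(1))\frac{\lambda_N}{1-\sqrt{\theta_N}}.$$
By (4.7), almost surely $\|\hat m_N-G_N\|\le N^{-2}$ for all large $N$. This proves (ii).

At every $m$, the sequence $\{W_n^{(0)}\}$ has the weak bound
$$r_n=\Big(n^{-1/2}+\sum_{k>\sqrt n}a_k^2\Big)^{1/2}\to0.$$
By (4.4), $\lambda_n/(1-\sqrt{\theta_n})=O(n^{-1/2}(\log\log n)^{3/2})$. So (ii) implies (i). Since $\hat m_n\in\mathscr S_n$, (i) shows that $\bigcup\mathscr S_n$ is dense. □

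**Corollary 5.1.** *In Theorem 5.1, take $\theta_n=1-1/\log\log n$ for large $n$.*

(i) *If $cn^{-\alpha}$, with $0<\alpha<1/2$, is a weak bound at $m$ for one of the given sequences, then $\limsup n^\alpha\|\hat m_n-m\|\le c$ a.s. $P_m$.*

(ii) *After one further sequence is added to the list, for every $m\in\mathscr H$, a.s. $P_m$,*
$$\|\hat m_n-m\|\le(1+o(1))\inf_d\big(E_m\|\hat m_{dn}-m\|^2\big)^{1/2}+O\big(n^{-1/2}(\log\log n)^{3/2}\big).$$

*Proof.* Part (i) is immediate. For (ii) we use Theorem 3.1 of Bellec and Yang (2020). For nested orthogonal projections of a finite-dimensional normal vector with covariance $\sigma^2I$, it gives an estimator whose risk exceeds that of the best projection by at most $C\sigma^2$, with $C$ absolute.

Applied to $\Pi_n\bar U_n$, this gives estimators with the weak bound $(A_n+C/n)^{1/2}$, where
$$A_n=\min_{1\le d\le n}\Big(d/n+\sum_{k>d}a_k^2\Big).$$
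Since $A_n\to0$, the minimizing $d$ is $o(n)$. So for large $n$ the restriction $d\le n$ is immaterial, and $A_{[\theta_nn]}\le(n/[\theta_nn])A_n$. Apply Theorem 5.1. □

**Example** (*continued*). For the Wiener covariance take $g_k(t)=\sqrt2\sin(\omega_kt)/\omega_k$, where $\omega_k=(k-\frac12)\pi$. By the reproducing property, the mean $\min(t,c)$ has coefficients $a_k=g_k(c)$, so $a_k^2\le2/\omega_k^2$. At any such mean, the estimator
$$\sum_k\frac{2n}{2n+\omega_k^2}\,\bar U_{nk}\,g_k$$
has risk at most
$$\sum_k\frac2{2n+\omega_k^2}=\frac{\tanh\sqrt{2n}}{\sqrt{2n}}\le\frac1{\sqrt{2n}}.$$
Placing it on the list and using Corollary 5.1(i) gives the upper bound stated in Section 1.

For $m(t)=t$ we have $a_k^2=2/\omega_k^2$, and $\sum_{k>d}a_k^2\sim2/(\pi^2d)$. The smallest risk of $\hat m_{dn}$ is therefore $(2\sqrt2/\pi+o(1))n^{-1/2}$. For nonrandom $d_n$, the error $\|\hat m_{dn}-m\|$ is an $n^{-1/2}$-Lipschitz function of a standard normal vector. By Gaussian concentration and the Borel–Cantelli lemma, it is almost surely within $O(\sqrt{\log n/n})$ of its root mean square. This gives the stated lower bound.

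We now show that the constant in (1.2) is best possible. The proof uses orthogonal signals, whose error exponent near capacity has the form $(\sqrt{\text{capacity}}-\sqrt{\text{rate}})^2$ [Gallager (1968), Chapter 8]. As in Duchi and Haque (2024), errors are accumulated over a sequence of testing problems.

**Theorem 5.2.** *Let $\mathscr H$ be separable and infinite-dimensional, let $0<\theta<1$, and let $0<c<1/(1-\sqrt\theta)$. There are a set $\Theta\subset\mathscr H$, estimators $W_n$ and a nonincreasing sequence $r_n\to0$ with the following properties.*

(i) *$P_m(\|W_n-m\|\le r_n)\to1$ uniformly on $\Theta$.*

(ii) *For every sequence of estimators $\tilde m_n$ there is $m\in\Theta$ such that*
$$\limsup_n\frac{\|\tilde m_n-m\|-r_{[\theta n]}}{\lambda_n}\ge c\qquad\text{a.s. }P_m.$$

*Proof.* Choose $b$ with $c<b<1/(1-\sqrt\theta)$, and then $\alpha$ with $\max(0,b-1)<\alpha<b\sqrt\theta$. In this proof, $j$ runs over the integers from some large $j_0$ on, and
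$$N_j=j!,\qquad n_j=[\theta N_j],\qquad h_j=b\sqrt{2\log j/N_j},\qquad M_j=\lceil j^{\alpha^2}\rceil.$$
Take disjoint sets $I_j$ of positive integers with $|I_j|=M_j$, and let
$$\Theta=\Big\{\sum_jh_jg_{k_j}:\ k_j\in I_j\Big\}.$$
For $n_j\le n<n_{j+1}$, let $\hat k_i$ maximize $\bar U_{nk}$ over $k\in I_i$, and put
$$W_n=\sum_{i\le j}h_ig_{\hat k_i},\qquad r_n^2=\sum_{i>j}h_i^2.$$
For $n<n_{j_0}$ put $W_n=0$ and $r_n^2=\sum_ih_i^2$. Then
$$h_j\sim b\lambda_{N_j},\qquad r_{n_j}=o(h_j). \tag{5.2}$$

For any threshold $v$,
$$P_m(\hat k_i\ne k_i)\le M_i\bar\Phi(v)+\bar\Phi(\sqrt n\,h_i-v).$$
For $i=j$, take $v=\alpha'\sqrt{2\log j}$ with $\alpha<\alpha'<b\sqrt\theta$. Both terms tend to zero. For $i<j$ and $j$ large, we have $\sqrt n\,h_i\ge\sqrt{n_j}\,h_{j-1}\ge2\sqrt j$. With $v=\sqrt j$, these indices contribute at most $j(M_j+1)\bar\Phi(\sqrt j)\to0$. This proves (i).

Now let $\tilde m_n$ be given. Let $z_j$ be the projection of $\tilde m_{N_j}$ onto the span of $\{g_k:k\in I_j\}$, and form the list
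$$\Lambda_j=\{k\in I_j:\ \|z_j-h_jg_k\|\le(c/b)h_j\}.$$
The average squared distance from any point to $l$ of the vectors $h_jg_k$ is at least $h_j^2(1-1/l)$. Hence
$$|\Lambda_j|\le K:=(1-c^2/b^2)^{-1}.$$
By (5.2), it suffices to find $m\in\Theta$ such that, almost surely, $k_j\notin\Lambda_j$ infinitely often.

Let $\mathscr F_j$ be generated by the auxiliary variable and the first $N_j$ observations. Put $m^j=m-h_jg_{k_j}$ and
$$p_j=P_m(k_j\notin\Lambda_j\mid\mathscr F_{j-1}),\qquad q_j=P_{m^j}(k_j\in\Lambda_j\mid\mathscr F_{j-1}).$$
Both are defined by integrating out observations $N_{j-1}+1,\dots,N_j$. The two laws of those observations differ by a Gaussian shift of length at most $b\sqrt{2\log j}$. So on the event $A_j=\{q_j\le(\log j)/M_j\}$, the Neyman–Pearson lemma gives
$$p_j\ge w_j:=\bar\Phi\Big(b\sqrt{2\log j}-\bar\Phi^{-1}\big((\log j)/M_j\big)\Big)=j^{-(b-\alpha)^2+o(1)}.$$
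Since $0<b-\alpha<1$, we have $\sum w_j=\infty$.

Draw the $k_i$ independently and uniformly, and then draw the observations from $P_m$. Call the joint law $\mathbb P$. If the observations were instead drawn from $P_{m^j}$, then $k_j$ would be independent of $\Lambda_j$. In that case $q_j$ would have mean at most $K/M_j$, and $A_j$ would fail with probability at most $K/\log j$.

The event $A_j$ involves only the indices, the auxiliary variable and the first $N_{j-1}$ observations. On these, the two joint laws differ in total variation by at most $\sqrt{N_{j-1}}\,h_j=b\sqrt{2\log j/j}$. Thus $\mathbb P(A_j)\to1$, and so
$$\sum_{j\le J}w_j1_{A_j}\Big/\sum_{j\le J}w_j\to1\quad\text{in }L^1(\mathbb P).$$
It follows that $\sum p_j=\infty$ a.s. $\mathbb P$. By Fubini's theorem, there is $m\in\Theta$ for which $\sum p_j=\infty$ a.s. $P_m$. For this $m$, Lévy's conditional Borel–Cantelli lemma shows that almost surely $k_j\notin\Lambda_j$ infinitely often. □

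**Remark 5.1.** Since $r_n\le r_{[\theta n]}$ and $1/(1-\sqrt\theta)\to\infty$ as $\theta\to1$, no universal constant makes (1.2) true with $r_n$ in place of $r_{[\theta n]}$.

## 6. Conclusion.

When $\mathscr H$ is separable and infinite-dimensional, a strongly consistent sieve estimator can inherit the weak bounds of countably many other estimators, as almost sure bounds. For a fixed fraction $\theta$ of the sample, the worst-case cost is asymptotically $\lambda_n/(1-\sqrt\theta)$. It is the same for sieve estimators as for unrestricted ones.

Beder (1987, Section 6) asks whether one can dispense with a known separable subspace containing the mean. A counting argument shows that one cannot. Let $\mathscr H$ be arbitrary, and suppose that $\|W_n-m\|$ is measurable for every $m$. If the means at which $W_n$ is consistent in probability formed a nonseparable set, uncountably many of them would be more than $2\varepsilon$ apart, for some $\varepsilon>0$. For some $n$, uncountably many of the disjoint events $\{\|W_n-m\|\le\varepsilon\}$ would then have positive $P_m$-probability. By equivalence of the measures they would all have positive $P_0$-probability, which is impossible.

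Our sets are very large and involve least favorable priors, so the estimator lacks the explicit form and exact distribution of Beder's. We do not know whether tractable sieves have comparable properties, or whether one sieve can satisfy (1.2) for all $\theta$ at once.

## References

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

Beder, J. H. (1987). A sieve estimator for the mean of a Gaussian process. *Ann. Statist.* **15** 59–78.

Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer, Cham.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. 37th International Conference on Machine Learning*. arXiv:1905.12517.

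Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* **4** 329–375.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

Dalalyan, A. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* **72** 39–61.

Duchi, J. C. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. *Proc. 37th Conference on Learning Theory*. arXiv:2402.08794.

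Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley, New York.

Geman, S. and Hwang, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.* **10** 401–414.

Grenander, U. (1981). *Abstract Inference*. Wiley, New York.

Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* **59** 2405–2410.

Kirichenko, A. and Grünwald, P. (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* **2** 103–163.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** 273–299.

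Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

Prasadan, A. and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

Shen, X. and Wong, W. H. (1994). Convergence rate of sieve estimates. *Ann. Statist.* **22** 580–615.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

Wald, A. (1950). *Statistical Decision Functions*. Wiley, New York.
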